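# The cost of structural zeros in sampling Hardy-Weinberg proportions: constant or $\log\log N$

Claude

*Autonomous unpublished manuscript*

## Summary

A genotype table can be drawn from Hardy-Weinberg proportions in a number of steps that does not depend on the population size $N$. We ask when this remains possible if some genotypes are lethal. We count operations on real numbers: arithmetic, hypergeometric and other standard draws, and the solution of equations of degree at most $k$. Floors, logarithms and all other functions may be used in tests, in the final rounding and at low precision, but not otherwise. In this model we find the optimal order in $N$ for every fixed pattern of structural zeros. If the fitted table can be found by solving equations of degree at most $k$, exact sampling takes a bounded expected number of steps. Otherwise it takes $\Theta(\log\log N)$ steps, and approximate sampling is no faster. When the only zeros are $\ell$ lethal homozygotes and some homozygote is viable, the cost is bounded exactly when $k\ge 2^\ell-\ell$.

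*Some key words:* Hardy-Weinberg; Direct sampling; Structural zeros; Lower bound; Galois group; Acceptance/rejection.

## 1 Hardy-Weinberg Proportions with Lethal Genotypes

The exact test of Guo & Thompson (1992) compares an observed genotype table with random tables that have the same allele counts. Consider $N$ individuals and alleles $A_1,\dots,A_m$, where $A_i$ occurs $f_i$ times. Put $W_{ij}=0$ if genotype $A_iA_j$ is a structural zero, and $W_{ij}=1$ otherwise. More generally, $W$ may be any symmetric matrix of nonnegative rational viabilities.

Let $E$ be the set of cells $ij$ with $j\le i$ and $W_{ij}>0$. Let $M_{ie}\in\{0,1,2\}$ be the number of copies of $A_i$ in genotype $e$. A *table* is a nonnegative integer vector $g=(g_e)_{e\in E}$ with $Mg=f$, and $f$ is *feasible* if a table exists. The distribution to be sampled is

$$\pi(g)\propto\prod_{e\in E}\frac{\omega_e^{g_e}}{g_e!},\qquad \omega_{ij}=W_{ij}\ \ (i\ne j),\qquad \omega_{ii}=W_{ii}/2. \tag{1}$$

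Throughout, $W$ is fixed and constants may depend on it.

**Direct generation** Huber et al. (2003, 2006) showed that, without structural zeros, $O(m^2)$ hypergeometric draws produce a sample whatever the value of $N$. Their 2003 report extends this to one diagonal zero, and turns to Markov chains and importance sampling for other patterns. The direct sampler for log-linear models described by Mano (2025) covers every pattern, but places the $N$ individuals one at a time. Does independence of $N$ stop at one diagonal zero for want of a better algorithm, or is there an obstruction?

There is an obstruction. A sample from $\pi$ lies within about $\sqrt N$ of the fitted table, so a sampler must locate that table accurately. The fitted table is an algebraic function of $f$. Section 3 shows that locating it is the only part of the work that grows with $N$. Section 4 shows that, in the model of Section 2, neither randomness nor equations of low degree give a shortcut. Section 5 finds the degree that is needed for a large class of patterns.

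**Earlier work on the algebra** Coons & Sullivant (2021) classified the rectangular tables with structural zeros whose fitted values are rational. Geiger, Meek & Sturmfels (2006) gave a log-linear model whose fitted values cannot be written in radicals. The measure of difficulty that we use is the Galois width of Duff (2025). These results concern exact formulas for an estimate. They do not by themselves limit a sampler, which needs only an approximation.

The order $\log\log$ is known from deterministic root finding with arithmetic operations (Renegar, 1987). Our lower bound must also allow for root extraction, and for discrete draws whose parameters depend on earlier draws.

## 2 The Problem

**Counting steps** Fix $k\ge1$. An *algorithm of degree $k$* keeps a list of real numbers, initially $f_1,\dots,f_m$. One step appends one of the following:

- (a) the sum, difference, product or quotient of two listed numbers;
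- (b) if $k\ge2$, the real and imaginary parts of a root of a monic polynomial of degree at most $k$, whose coefficients have listed real and imaginary parts;
- (c) a fresh standard uniform, exponential or normal variate, or a fresh Poisson, binomial or hypergeometric variate with listed parameters;
- (d) any integer of absolute value at most $\exp(\sqrt{\log N})$.

The choice of the next step, and the decision to stop, may be any measurable function of the history, and cost nothing. Every acceptance/rejection test is therefore allowed. Through (d), a low precision value of any function can also be used in later arithmetic. The output may be any table each of whose entries is within a fixed constant of a listed number.

The algorithms of Huber et al. have degree 1, with the hypergeometric generator as a black box. Square roots are available in degree 2.

**The fitted table** Delete redundant constraints, so that $M$ has full row rank. A vector $\lambda$ has *product form* if $\lambda_e=\omega_e\prod_i x_i^{M_{ie}}$ for some $x>0$. For each $u$ in the open cone $\mathcal C=\{M\lambda:\lambda>0\}$, exactly one $x=x(u)$ gives $M\lambda=u$ (Birch, 1963). This $\lambda$ is the fitted table $\varphi(u)$. The functions $x$ and $\varphi$ are analytic on $\mathcal C$ and semialgebraic over $\mathbb Q$, and $\varphi(tu)=t\varphi(u)$ for $t>0$.

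A *$k$-tower* is a finite chain of field extensions, each of degree at most $k$. The *width* of $W$ is the least $k$ for which all the functions $\varphi_e$ lie in a $k$-tower over the field $\mathbb Q(u)$ of rational functions.

Composita and conjugates of $k$-towers are $k$-towers. Hence a root of an irreducible polynomial lies in a $k$-tower if and only if the Galois group has a chain of subgroups, descending to the identity, with all indices at most $k$.

The two data sets with structural zeros in Huber et al. (2003) supply examples. Their widths are computed in Section 5.

**Example 1. Gaucher disease.** There are seven alleles and one lethal homozygote, and the width is 1. A second lethal homozygote would raise the width to 2, and a third would raise it to 5.

**Example 2. RB1.** There are seven alleles and one heterozygote is treated as a structural zero. The width is 2.

## 3 Generating from the Fitted Table

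**An envelope** A *circuit* is a primitive integer vector of minimal support in $\ker M$. Every real vector in $\ker M$ is a positive combination of at most $|E|$ circuits whose nonzero entries agree with it in sign (Rockafellar, 1969). Let $\Delta\ge1$ be an integer bounding the absolute values of the entries of all circuits, and put $L=|E|\Delta$.

Suppose that $f$ is feasible and that we know a vector $\lambda$ such that

$$\lambda\text{ has product form},\qquad M\lambda=f+M\theta\quad\text{for some }\theta\in[0,1]^E. \tag{2}$$

On tables, $\Pi(g)=\prod_e\lambda_e^{g_e}/g_e!$ is proportional to $\pi(g)$. Let $g^*$ be a mode, and put $\sigma_e=\sqrt{1+\lambda_e}$. The first assertion below is a proximity bound of the kind given by Hochbaum & Shanthikumar (1990).

LEMMA 1. *For every cell $e$ we have $|g_e^*-\lambda_e|\le2L+1$, and every table $g$ satisfies*

$$\frac{\Pi(g)}{\Pi(g^*)}\le\exp\left(2-\frac{|g_e-\lambda_e|}{2L\sigma_e}\right). \tag{3}$$

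*Proof.* We may assume $|g_e-\lambda_e|>1$. Decompose $\lambda-g-\theta\in\ker M$ into circuits. Some term $\beta v$ has $v_e\neq0$ and $\beta\ge(|g_e-\lambda_e|-1)/L$. Put $q=\lfloor\beta\rfloor$. Consider the move from $g+jv$ to $g+(j+1)v$, where $0\le j<q$, and put $i=q-1-j$.

If $v_b>0$, then $g_b+(j+1)v_b\le\lambda_b-i$. Cell $b$ multiplies $\Pi$ by factors $\lambda_b/s$ with $1\le s\le\lambda_b-i$.

If $v_b<0$, then $g_b+(j+1)v_b+1\ge\lambda_b+i>0$. The cell stays nonnegative, and it multiplies $\Pi$ by factors $s/\lambda_b$ with $s\ge\lambda_b+i$.

In both cases each factor is at least $1+i/\lambda_b$. Therefore

$$\Pi(g^*)\ge\Pi(g+qv)\ge\Pi(g)\prod_{i=0}^{q-1}(1+i/\lambda_e).$$

For $g=g^*$ this forces $q\le1$, which gives the first assertion. In general, at least $q-\sigma_e-1$ indices satisfy $i\ge\sigma_e$, and each contributes at least $1+1/\sigma_e\ge\exp\{1/(2\sigma_e)\}$. Since $q\ge|g_e-\lambda_e|/L-2$ and $\sigma_e\ge1$, we obtain (3). □

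**The algorithm** We use exponential envelopes, as is usual for log-concave laws in one dimension (Devroye, 1986). Lines 2 and 3 avoid a square root, so that the algorithm has degree 1. Put $\gamma=1/(2L|E|)$.

> **Generating with structural zeros**
>
> *Input:* a feasible $f$, and $\lambda$ satisfying (2)
>
> 1. **Let** $B$ be the basis of columns of $M$ chosen greedily in decreasing order of $\lambda_e$, and let $F\leftarrow E\setminus B$
> 2. **For** $e\in F$, choose $P_e\leftarrow\text{Poisson}(1+\lambda_e)$ and let $\rho_e\leftarrow2|P_e-1-\lambda_e|$
> 3. **Repeat** each draw in line 2 until $\sigma_e^2\le\rho_e^2\le64\sigma_e^2$
> 4. **For** $e\in F$, let $Y_e$ be a difference of two standard exponentials
> 5. **For** $e\in F$, let $y_e\leftarrow\lambda_e+\rho_eY_e/\gamma$, and let $g_e$ be the nearest integer to $y_e$
> 6. **Solve** $My=f$ and $Mg=f$ for the cells in $B$
> 7. **If** $g$ is a table, output it with probability $\exp\left(\sum_{e\in F}|Y_e|-3\right)\Pi(g)/\Pi(g^*)$
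> 8. **If** nothing was output, go to line 4

The rounded vector $g$ is used only in the test and the output, and it is within a constant of $y$. By Lemma 1, $g^*$ is found among a bounded number of candidates. So the test is cheap even if it is charged for: it needs a bounded number of floors, logarithms and log-factorials, like the usual hypergeometric generators.

Take the geometric mean of (3) over $e\in E$, and note that

$$\sum_{e\in F}|Y_e|\le\gamma\sum_{e\in F}\frac{|g_e-\lambda_e|}{\sigma_e}+\frac14 .$$

This shows that the number in line 7 is at most 1. Integrating over the unit cube that rounds to $g$, one trial outputs $g$ with probability

$$\exp(-3)\,\frac{\Pi(g)}{\Pi(g^*)}\prod_{e\in F}\frac{\gamma}{2\rho_e}. \tag{4}$$

Hence the output has distribution $\pi$.

LEMMA 2. *The expected number of steps is bounded uniformly in $f$ and $\lambda$.*

*Proof.* The variable $P_e$ has variance $\sigma_e^2$ and fourth central moment at most $4\sigma_e^4$. By the Paley-Zygmund and Markov inequalities, each test in line 3 succeeds with probability at least $9/64-1/64$. By (4), it remains to bound $\sum_g\Pi(g)/\Pi(g^*)$ below by a constant multiple of $\prod_{e\in F}\sigma_e$.

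For $e\in F$ let $v^e$ be a circuit supported in $B\cup\{e\}$. The greedy choice ensures that $\sigma_b\ge\sigma_e$ whenever $v^e_b\ne0$. Consider

$$g=g^*+\sum_{e\in F}n_ev^e,\qquad n_e\in\mathbb Z,\quad|n_e|\le\frac{\sigma_e}{4L}.$$

These vectors are distinct, and there are at least $\prod_{e\in F}\sigma_e/(4L)$ of them.

If $g_b\neq g_b^*$, then $\sigma_b\ge4L$ and $|g_b-g_b^*|\le\sigma_b/4$. By Lemma 1, every integer $s$ between $g_b$ and $g_b^*$ satisfies $|s-\lambda_b|\le\sigma_b$. Since $\sigma_b\ge4$, it follows that $s>0$ and $|\log(s/\lambda_b)|\le2/\sigma_b$. So $g$ is a table, and each cell changes $\log\Pi$ by at most $1/2$. Thus $\Pi(g)\ge\exp(-|E|/2)\,\Pi(g^*)$. □

**Running time** It remains to produce $\lambda$.

THEOREM 1. *Fix $W$. If its width is at most $k$, an algorithm of degree $k$ samples exactly from $\pi$, for every feasible $f$, in $O(1)$ expected steps. Whatever the width, an algorithm of degree 1 does so in $O(\log\log N)$ expected steps.*

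*Proof.* Suppose that the width is at most $k$. Take a $k$-tower over $\mathbb Q(u)$ in which the minimal polynomials of all the $\varphi_e$ split, and write their roots as polynomials in generators of the tower. These factorizations, and the minimal polynomials of the generators, involve finitely many denominators in $\mathbb Q[u]$. At any $u$ where none vanishes, the factorizations hold for every numerical choice of the successive generators.

Draw $\theta$ uniformly from $(0,1)^E$. Almost surely $u=f+M\theta$ is such a point of $\mathcal C$. A bounded number of steps then lists all the roots. Among them we select the positive solution $\lambda=\varphi(u)$ of the likelihood equations, which satisfies (2).

For the second assertion take $u=f+M\mathbf 1/2$, where $\mathbf 1$ is the vector of ones. The functions $x_i(u)$ and $1/x_i(u)$ are continuous and semialgebraic on the closed set $\{M(g+\mathbf 1/2):g\ge0\}$. They are therefore bounded by a polynomial in $N$ (Bochnak, Coste & Roy, 1998, Proposition 2.6.2).

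By quantifier elimination, a test $x_i(u)\le t$ takes a bounded number of arithmetic operations. So for any fixed rational $\epsilon>0$, repeated squaring of $1+\epsilon$ and bisection on the exponent give $\tilde x$ with $|\log(x_i/\tilde x_i)|\le\epsilon$ in $O(\log\log N)$ steps.

Now use Newton's method. Let $\tilde\lambda$ be the product form vector of $\tilde x$, and let $D=\operatorname{diag}(\tilde\lambda)$. Solve $MDM^{\mathsf T}\delta=u-M\tilde\lambda$ and replace $\tilde x_i$ by $\tilde x_i(1+\delta_i)$. If $\eta_i=\log(x_i/\tilde x_i)$ is the error before this update, then $\varphi(u)-\tilde\lambda=D(M^{\mathsf T}\eta+R)$ with $|R|=O(|\eta|^2)$. Hence

$$\delta=\eta+(MDM^{\mathsf T})^{-1}MDR.$$

By Cramer's rule and the Cauchy-Binet formula, the last term is a convex combination of the vectors $(M_{B}^{\mathsf T})^{-1}R_{B}$ over all bases $B$ (Ben-Tal & Teboulle, 1990). So the new error is $O(|\eta|^2)$, with a constant that does not depend on $D$.

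For $\epsilon$ small enough, $O(\log\log N)$ iterations make $|\tilde\lambda_e-\varphi_e(u)|\le1/2$ for all $e$. Then $\tilde\lambda$ satisfies (2). In both cases Lemma 2 finishes the proof. □

## 4 A Matching Lower Bound

THEOREM 2. *Suppose that the width of $W$ exceeds $k$. There are a feasible vector $u$ and a constant $c>0$ with the following property. If an algorithm of degree $k$ has output within total variation distance $1/2$ of $\pi$ on the inputs $f=nu$, then for all large $n$ its expected number of steps on $nu$ is at least $c\log\log n$.*

We deduce this from a statement about approximating one number.

PROPOSITION 1. *Let $\alpha$ be a real algebraic number that lies in no $k$-tower over $\mathbb Q$, and let $u\neq0$ be feasible. There is $c_0>0$ such that, for any algorithm of degree $k$ run on $f=nu$, the probability that its first $\lfloor c_0\log\log n\rfloor$ steps list a number within $n^{2/3}$ of $\alpha n$ tends to zero.*

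*Proof of Theorem 2.* Some $\varphi_e$ lies in no $k$-tower. By Hilbert's irreducibility theorem (Serre, 1992, Chapter 3), the rational points at which its minimal polynomial stays irreducible, with the same Galois group, are dense in the real topology. Choose such a point $u\in\mathcal C$, and rescale it to be feasible. Then $\alpha=\varphi_e(u)$ lies in no $k$-tower over $\mathbb Q$.

Apply (3) with $\lambda=n\varphi(u)$ and $\theta=0$. There are at most $(N+1)^{|E|}$ tables, and each one with $|g_e-\alpha n|>n^{2/3}/2$ has probability $\exp\{-\Omega(n^{1/6})\}$. So the algorithm must list a number within $n^{2/3}$ of $\alpha n$ with probability at least $1/2-o(1)$. By Proposition 1, it takes more than $\lfloor c_0\log\log n\rfloor$ steps with probability at least $1/2-o(1)$. □

The proof of the proposition needs three tools.

**Discrete draws** The mean $\mu$ and variance $\sigma^2$ of a Poisson, binomial or hypergeometric variate $Z$ are rational functions of its parameters. These laws are log-concave, so no value has probability above $1/\sigma$ (Bobkov, Marsiglietti & Melbourne, 2022).

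We define the *gaps* of a draw as follows.

- For a Poisson variate, the only gap is $Z$.
- For a binomial variate with $s$ trials, the gaps are $Z$ and $s-Z$.
- For a hypergeometric variate with total $s$ and margins $s_1,s_2$, the gaps are the four cells $Z$, $s_1-Z$, $s_2-Z$ and $s-s_1-s_2+Z$.

Gaps are nonnegative integers, and some gap has mean at most $4\sigma^2$. In the hypergeometric case this holds because the smallest mean is $\min(s_1,s-s_1)\min(s_2,s-s_2)/s$, while $\sigma^2\ge s_1(s-s_1)s_2(s-s_2)/s^3$.

**Quantifier elimination** We use the following case of Basu, Pollack & Roy (2006, Theorem 14.16). Take a formula with one free variable and $O(T)$ real polynomials of bounded degree. Suppose that it has one block of $O(T)$ existential quantifiers, possibly preceded by a single universal quantifier. Then it is equivalent to a quantifier-free formula in $T^{O(T)}$ polynomials of degree $2^{O(T)}$. If the original coefficients are integers of at most $b$ bits, the new ones are integers of at most $b\,2^{O(T)}$ bits.

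**Sets that miss a grid** The last tool compares a sequence of dependent draws with a product measure.

LEMMA 3. *Let $0<\epsilon\le1$ and $\kappa>0$. Let $\xi_1,\dots,\xi_r$ take values in $\mathbb R\cup\{\infty\}$, with $\Pr(\xi_j\in I\mid\xi_1,\dots,\xi_{j-1})\le|I|+\epsilon$ for every interval $I$. Suppose that a Borel set $X\subseteq[-\kappa,\kappa]^r$ misses some translate of $\epsilon\mathbb Z^r$, and meets each line parallel to an axis in at most $J$ intervals. Then*

$$\Pr(\xi\in X)\le2rJ\epsilon(2\kappa+1)^r.$$

*Proof.* Let $\nu_j$ put mass $\epsilon$ on each point of $[-\kappa,\kappa]$ that is a $j$th coordinate of the translated grid. Its total mass is at most $2\kappa+1$, and $|I|+\epsilon\le\nu_j(I)+2\epsilon$ for intervals $I\subseteq[-\kappa,\kappa]$. Put

$$a_j=\mathbb E\,(\nu_{j+1}\times\dots\times\nu_r)\{\zeta:(\xi_1,\dots,\xi_j,\zeta)\in X\}.$$

With $\zeta$ and $\xi_1,\dots,\xi_{j-1}$ fixed, the admissible values of $\xi_j$ form at most $J$ intervals. Hence $a_j\le a_{j-1}+2J\epsilon(2\kappa+1)^r$. Finally, $a_0=0$ and $a_r=\Pr(\xi\in X)$. □

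*Proof of Proposition 1.* Put $\kappa=\log n$, $T=\lfloor c_0\log\kappa\rfloor$, and

$$\Lambda_0=\lceil\exp(\kappa^{0.7})\rceil,\qquad\Lambda_{i+1}=\Lambda_i^{13}.$$

Choose $c_0$ so small that $13^T$, and the factor $2^{O(T)}$ from quantifier elimination below, are at most $\kappa^{0.1}$. Then $\log\Lambda_T=O(\kappa^{0.8})$. We take $n$ large, and pad or truncate each run to exactly $T$ steps.

*Step 1: labelling the runs.* Call a run *regular* if every continuous draw has absolute value at most $\kappa$, and every discrete draw has $|Z-\mu|\le\kappa\sigma$ and some gap at most $\kappa\sigma^2$. By the Markov and Chebyshev inequalities, a run is irregular with probability at most $5T/\kappa=o(1)$.

In a regular run, sort the standard deviations of the discrete draws as $\sigma_{(1)}\le\sigma_{(2)}\le\cdots$. Let the *level* $i\ge0$ be the least index with $\sigma_{(i+1)}>\Lambda_i$, or the number of discrete draws if there is no such index. Call the first $i$ draws in this order *narrow*. Call all other draws, including the continuous ones, *wide*. The $j$th narrow draw has a gap at most $\kappa\Lambda_{j-1}^2$.

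Give each regular run that lists a number $y$ with $|y-\alpha n|\le n^{2/3}$ a *label*, which records:

- the instructions, with the positions of their operands and the integers in (d);
- the position of $y$;
- for each narrow draw, its position and the name and value of a gap as above.

The first two items have at most $\exp(\kappa^{0.6})$ possibilities. At level $i$ the third has at most $\prod_{j\le i}\Lambda_{j-1}^3\le\Lambda_i^{1/4}$. So there are at most $\Lambda_i^{1/2}$ labels of level $i$. We shall show that each has probability at most $\Lambda_i^{-3/4}$. The total is then at most $(T+1)\Lambda_0^{-1/4}=o(1)$, as required.

*Step 2: a polynomial system.* Fix a label of level $i$ with $r$ wide draws, taken in time order, and put $\epsilon=1/\Lambda_i$. Let $\xi_j$ be the $j$th wide draw if it is continuous, and its standardization $(Z-\mu)/\sigma$ if it is discrete. Set $\xi_j=\infty$ instead if the instructions so far disagree with the label, or if the draw is discrete with $\sigma\le\Lambda_i$. Both conditions are known before the draw is made. The continuous densities are at most 1 and the discrete probabilities are at most $1/\sigma$. So the $\xi_j$ satisfy the hypothesis of Lemma 3.

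Now replace $n$ by a real variable $t$, and write the label as a system with one unknown for each listed number.

- The input is $tu$.
- Steps (a), (b) and (d) give their defining equations, with denominators required to be nonzero. Any root is permitted in (b).
- A narrow draw gives the linear equation that fixes its gap.
- A continuous draw gives $Z=\xi_j$.
- A wide discrete draw gives $Z=\mu+\sigma\xi_j$ and $\sigma>0$, together with the formulas for $\mu$ and $\sigma^2$.
- Finally $(y-\alpha t)^6\le t^4$, where $\alpha$ is specified by its minimal polynomial and a rational isolating interval.

No unknown is required to be an integer. There are $O(T)$ unknowns and $O(T)$ polynomials of bounded degree, with integer coefficients of $O(\kappa^{0.8})$ bits.

Let $X_t$ be the set of $\xi\in[-\kappa,\kappa]^r$ for which the system has a real solution, and let $X_\infty=\bigcap_{t\ge n}X_t$. A run with this label has $\xi\in X_n$. By quantifier elimination, both $X_n\setminus X_\infty$ and $X_\infty$ meet each line parallel to an axis in at most $J=T^{O(T)}$ intervals. We show that each misses a grid.

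*Step 3: the set $X_n\setminus X_\infty$ misses $\epsilon\mathbb Z^r$.* Substitute a point $\xi$ of this grid in $[-\kappa,\kappa]^r$, and eliminate all unknowns except $t$. The set $\{t:\xi\in X_t\}$ is then described by the signs of integer polynomials with coefficients of $O(\kappa^{0.9})$ bits. By Cauchy's bound, the nonzero ones have all their roots below $\exp\{O(\kappa^{0.9})\}<n$. So $\xi\in X_n$ implies $\xi\in X_t$ for every $t\ge n$.

*Step 4: no point of $X_\infty$ has algebraically independent coordinates.* Suppose that $\xi$ is such a point. Choose a solution of the system that depends semialgebraically on $t\ge n$. Each unknown has a Puiseux expansion at $t=\infty$, and the coefficient of $t$ in $y$ is $\alpha$.

We go through the instructions, maintaining a field $K\subset\mathbb C$ that contains all Puiseux coefficients of the numbers listed so far. Start with $K=\mathbb Q$ if $k=1$, and with $K=\mathbb Q(\sqrt{-1})$ if $k\ge2$. The field $K$ will always be algebraic over the field generated by the $\xi_j$ already used.

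Steps (a) and (d) and narrow draws leave $K$ unchanged. A continuous draw adjoins $\xi_j$. For a wide discrete draw, write $\sigma^2=at^q(1+\cdots)$ with all coefficients in $K$. By the binomial series it is enough to adjoin $\sqrt a\,\xi_j$. In both cases the extension is purely transcendental.

In step (b), the root $\zeta$ is a Puiseux series that satisfies a monic equation of degree at most $k$ whose coefficients are series over $K$. Automorphisms of $\mathbb C$ over $K$, acting on coefficients, send $\zeta$ to at most $k$ different series. So its coefficients generate an extension of degree at most $k$. We adjoin these, and then do the same for $\bar\zeta$.

Now follow the fields $K\cap\overline{\mathbb Q}$. A purely transcendental extension does not change this intersection. An extension of degree at most $k$ enlarges it by degree at most $k$, because $K$ and $\overline{\mathbb Q}$ are linearly disjoint over their intersection. Thus $\alpha$ lies in a $k$-tower over $\mathbb Q$, a contradiction.

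It follows that $X_\infty$ misses the translate of $\epsilon\mathbb Z^r$ by any algebraically independent vector. Applying Lemma 3 to both sets, the label has probability at most

$$4TJ(2\kappa+1)^T/\Lambda_i\le\Lambda_i^{-3/4}.\qquad\square$$

## 5 Computing the Width

Call $A_1$ a *wild type* if $W_{1j}=1$ for all $j$. When there is a wild type, $M$ has rank $m$ and the likelihood equations are

$$x_i(Wx)_i=u_i,\qquad i=1,\dots,m. \tag{5}$$

The fitted table contains $x_1^2/2$ and each $x_1x_j$, so it generates the field of even rational functions of $x$. The degree $d$ of this field over $\mathbb Q(u)$ is therefore half the number of complex solutions of (5) for generic $u$.

**The degree** Let $W_S$ be the principal submatrix on a set $S$ of alleles. Then

$$d=\frac12\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|-\operatorname{rank}W_S}. \tag{6}$$

To see this, rescale the solutions of (5) to lie on $U=\{x\in(\mathbb C^*)^m:x^{\mathsf T}Wx=1\}$. They become the critical points of $\prod x_i^{u_i}$ on $U$. For a smooth closed subvariety of a torus and generic exponents, the number of critical points is $(-1)^{\dim U}\chi(U)$ (Huh, 2013, Theorem 1). The affine quadric $x^{\mathsf T}W_Sx=1$ has Euler characteristic $1-(-1)^{\operatorname{rank}W_S}$. Inclusion-exclusion over $S$ gives (6). Clarke et al. (2023) and Oldekop (2026) use Huh's theorem in this way for related models.

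**The group** Call $A_2$ a *simple lethal* if $W_{22}=0$ and $W_{2j}=1$ for $j\ne2$.

THEOREM 3. *Suppose that $A_1$ is a wild type and $A_2$ is a simple lethal, the other entries of $W$ being arbitrary. Then the Galois group of the fitted table over $\mathbb Q(u)$ is the symmetric group $S_d$. The width of $W$ is $d$, except that it is 3 when $d=4$.*

*Proof.* The cases $d\le2$ are immediate, so let $d\ge3$. The Galois group contains the monodromy group of (5) acting on the pairs $\pm x$. Following the method of Harris (1979), we show that this group is doubly transitive and contains a transposition.

*Reduction to a curve.* Put $s=\sum_ix_i$ and $\tau=s^{-2}$. For $i,j\ge3$ put $z_i=x_i/s$ and $Q_{ij}=W_{ij}-1$, and let $p=\sum_{i\ge3}z_i$. Write $w=u_1$. Then $x_1/s=\tau w$ and $x_2/s=1-p-\tau w$, and (5) becomes

$$\psi_i(z):=z_i\{1+(Qz)_i\}=\tau u_i\qquad(i\ge3), \tag{7}$$

$$h:=\frac{(p+\tau w)(1-p-\tau w)}{\tau}=u_2. \tag{8}$$

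Fix generic $u_3,\dots,u_m$, and let $C$ be the curve (7) with $\tau\neq0$. The total space of these curves is parametrized by $(z,\tau)$, so it is irreducible, and monodromy permutes the components of $C$ transitively. Since $\psi$ has identity Jacobian at $0$, exactly one component has $(z,\tau)=(0,0)$ in its closure. That component is fixed by monodromy. Hence $C$ is irreducible.

We claim that $(\tau,p)$ is generically injective on $C$. Otherwise two distinct local inverses $z(v)$ and $\tilde z(v)$ of $\psi$ have the same sum $p(v)$ on an open set. The matrix

$$(\partial v_i/\partial\log z_j)=\operatorname{diag}(v)+\operatorname{diag}(z)\,Q\operatorname{diag}(z)$$

is symmetric and has row sums $2v_i-z_i$. Applying its inverse, which is also symmetric, gives

$$2\sum_jv_j\frac{\partial\log z_i}{\partial v_j}=1+\frac{\partial p}{\partial v_i}.$$

The same holds for $\tilde z$. So the ratios $c_i=\tilde z_i/z_i$ are locally constant along lines through the origin. From $\psi(z)=\psi(\tilde z)$ we get $1+(Qz)_i=c_i(1+\sum_jQ_{ij}c_jz_j)$ on an open piece of $C$, and hence on all of $C$. Letting $z\to0$ gives $c_i=1$, a contradiction.

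We may thus regard $h$, for generic $w$, as a function of degree $d$ on a smooth compact curve $\bar C$ with function field $\mathbb C(\tau,p)$. Note that $p$ is not an affine function of $\tau$, since (8) would then give $d\le2$.

*Double transitivity.* Put $a=-p/\tau$ and $b=(1-p)/\tau$. These functions are nonconstant and generate the function field, and

$$h=\frac{(w-a)(b-w)}{b-a}.$$

If both had degree one, then $b$ would be a Möbius function of $a$, and $h$ would have degree at most 2. So one of them has degree at least 2.

Use primes for values at a second point of $\bar C$. The equation $h=h'$ is quadratic in $w$, with discriminant

$$4\tau\tau'(a-a')(b-b').$$

One of the last two factors vanishes to first order along a curve in $\bar C\times\bar C$ that projects onto both factors and is not the diagonal. The other factor does not vanish along that curve, since $(a,b)$ is generically injective. So the discriminant is not a square, and just one component of $\{h=h'\}$ dominates $\bar C\times\bar C$.

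Any further component on which $w$ varies and $h$ is finite has $\tau=\tau'$ and $p=p'$, and so is the diagonal. Ordered pairs of distinct solutions therefore form an irreducible family over the $(w,u_2)$ plane. This is double transitivity.

*A transposition.* Expand $h=p(1-p)/\tau+(1-2p)w-\tau w^2$. For generic $w$, the function $h$ is finite only where all three coefficients are finite. Let $\zeta$ be a local coordinate on $\bar C$. The equation $\partial_\zeta h=0$ is quadratic in $w$, and its roots sum to $-2\,dp/d\tau$, which is not constant. So there is a nonconstant local branch $P(w)$ of critical points.

From (8) we have the identity

$$(\partial_wh)^2=1-4\tau h. \tag{9}$$

Along any branch of critical points, constant or not, the critical value $V(w)$ satisfies

$$\frac{dV}{dw}=1-2p-2\tau w,\qquad\left(\frac{dV}{dw}\right)^2=1-4\tau V.$$

Thus $V$ is not identically zero, and it determines $\tau$ and $p$ along the branch. For generic $w$, then, no other critical point has the same value as $P(w)$.

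Differentiating (9) in $\zeta$ at $P(w)$ gives $\partial_wh\,\partial_\zeta\partial_wh=-2h\,\partial_\zeta\tau\ne0$. Differentiating $\partial_\zeta h=0$ along the branch now shows that $\partial_\zeta^2h\ne0$. So the monodromy of $u_2$ around $V(w)$ is a transposition, and the group is $S_d$.

*The width.* The chain of point stabilizers shows that the width is at most $d$. For $d\geq3$ with $d\ne4$, the alternating group has no proper subgroup of index less than $d$. A chain with all indices less than $d$ therefore contains the alternating group at every stage, and the width is $d$. The group $S_4$ has a chain with indices $2,3,2,2$, and its order is not a power of 2. □

COROLLARY 1. *Suppose that the only structural zeros are $\ell<m$ homozygotes, and that all other $W_{ij}$ equal 1. For algorithms of degree $k$, the optimal expected number of steps for exact sampling, in the worst case over populations of size at most $N$, is $\Theta(1)$ if $k\ge2^\ell-\ell$ and $\Theta(\log\log N)$ otherwise.*

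*Proof.* If $S$ contains $j\ge1$ wild types, then $W_S$ has nullity $j-1$. Such sets contribute $2^\ell$ to the sum in (6). If $S$ contains only lethal alleles, then $W_S$ is nonsingular unless $|S|=1$. These sets contribute $2^\ell-2\ell$. Hence $d=2^\ell-\ell$, which is never 4. The width is $d$, by Theorem 3 if $\ell\geq1$ and trivially if $\ell=0$. Now apply Theorems 1 and 2. □

**Gaucher disease** For $\ell=0,1,2,3,4$ the widths are $1,1,2,5,12$. So the limit of one diagonal zero in the direct method of Huber et al. is sharp when some homozygote is viable: with two, no bounded expected number of hypergeometric draws and arithmetic operations suffices. Square roots restore a bounded cost for two lethal homozygotes. With three, even the solution of cubics and quartics does not.

**RB1** With a single off-diagonal zero and $m\ge3$, the sets that contain a wild type contribute 0 to the sum in (6), and the other four sets contribute 4. So $d=2$. This pattern costs $\Theta(\log\log N)$ steps in degree 1, and $\Theta(1)$ steps once square roots are allowed.

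## 6 Conclusions

In the model of Section 2, a fixed pattern of structural zeros has one of two costs, and its width decides which. The proofs of Theorems 1 and 2 use nothing about $M$ except that it is a nonnegative integer matrix with equal positive column sums. They therefore apply to the conditional distribution of any log-linear model of this form with rational weights.

The results have three limits. First, our constants are at least exponential in the number of cells, so Theorem 1 describes dependence on $N$ and is not a claim about practical speed. Second, Theorem 3 needs a wild type and a simple lethal. It does not give the width when, for instance, every homozygote is forbidden. Third, Theorem 2 does not cover algorithms that feed floors of large numbers, or full precision exponentials and logarithms, back into their arithmetic. Some such restriction is necessary, since unit cost floors and powers evaluate every Kalmár elementary function in a bounded number of steps (Mazzanti, 2002). We do not know whether the lower bound survives when floors of numbers of size $N^{O(1)}$ may be reused.
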